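\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\fb}{\textnormal{fb}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vT}{\mathbf{T}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\plo}{\underline{p}}
\newcommand{\pup}{\overline{p}}
\allowdisplaybreaks

\title{No Finite Feedback Rate Achieves Ozarow's Capacity Region for the Gaussian MAC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how much feedback the two-user Gaussian multiple-access channel (MAC) needs to attain Ozarow's perfect-feedback capacity region. We prove that no finite feedback rate suffices, however the receiver codes over the feedback link. For all positive powers, every boundary point of Ozarow's region that lies outside the nofeedback region is out of reach. This includes the sum-capacity point. The least feedback rate needed to come within $\delta$ of such a point is $\Theta(\log(1/\delta))$ as $\delta\to0$.

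The lower bound follows from a new outer bound, which forces the feedback to carry information about the channel noise at a long sequence of resolutions. The upper bound follows from a new coding scheme. Except at the sum-capacity point, it feeds back only a fraction of the outputs. At fixed powers, the coefficients of $\log(1/\delta)$ in the two bounds differ. For equal powers tending to infinity their ratio tends to one, uniformly over the boundary points whose input correlation is bounded away from zero.
\end{abstract}

\section{Introduction}
Gaarder \& Wolf~\cite{GW} discovered that feedback can enlarge the capacity region of a memoryless multiple-access channel (MAC). Cover \& Leung~\cite{CL} gave a general scheme, in which the transmitters decode each other's data and then jointly resolve the receiver's uncertainty. Bross \& Lapidoth~\cite{BL} and Venkataramanan \& Pradhan~\cite{VP} obtained larger regions by postponing this decoding. For the two-user Gaussian MAC, Ozarow~\cite{Oz} found the capacity region with perfect feedback. His scheme requires the transmitters to learn each real-valued output exactly.

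For feedback links of limited rate, Shaviv \& Steinberg~\cite{SS} gave a region that reaches the Cover-Leung region when the feedback rate is large. Belhadj Amor~\cite{BA} improved it to one that reaches the Venkataramanan-Pradhan region for discrete channels, and found larger sum-rates numerically for the Gaussian MAC. With a finite output alphabet $\mathcal Y$, a feedback rate of $\log|\mathcal Y|$ is as good as perfect feedback. The Gaussian MAC has no such evident threshold. Lapidoth \& Wigger~\cite{LW} showed that Ozarow's region is approached as the noise on the feedback links vanishes. They also treated feedback noise known to the receiver, as a model of quantization.

These results leave open whether some finite feedback rate already achieves Ozarow's region. The difficulty is that the receiver need not describe its outputs. It can feed back decoded messages, functions of codewords, or anything else it can compute. Outer bounds based on dependence balance~\cite{HW} are available for passive noisy feedback~\cite{TU}, and Sarwate \& Gastpar~\cite{SG} studied very limited feedback. We know of no earlier bound that separates the rate-limited capacity region from Ozarow's region at every finite feedback rate. The question resembles Cover's problem for the relay channel, which Wu, Barnes \& \"Ozg\"ur~\cite{WBO} solved in the Gaussian case by geometric methods.

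In this paper, we settle the question for the two-user Gaussian MAC with arbitrary positive powers. A finite feedback rate achieves no boundary point of Ozarow's region other than those achievable without feedback. Coming within $\delta$ of any other boundary point requires a feedback rate of order $\log(1/\delta)$, and this order suffices. In particular, the loss in sum-capacity lies between two exponentials in the feedback rate.

We also show that the feedback rate needed depends on the boundary point. Away from the sum-capacity point, our scheme feeds back only an explicit fraction of the outputs. For equal powers, this fraction is asymptotically optimal at high power when the input correlation stays bounded away from zero. We do not determine the optimal coefficient of $\log(1/\delta)$ at fixed powers.

Our outer bound splits the channel noise so that the messages become conditionally independent, as in the parallel-channel argument of Hekstra \& Willems~\cite{HW}. The new step is to repeat the split at many resolutions and to charge the feedback link at each of them. Our scheme combines Ozarow's recursion, seen as a Kalman filter (cf.~\cite{Kr}), with decoding at one transmitter as in~\cite{CL} and with superposition coding for a common message~\cite{SW}.

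\section{Channel Model}\label{sec:model}
Logarithms are natural, rates are in nats, and $C(x)\triangleq\frac12\log(1+x)$. The output at time $t$ is
\[
Y_t=X_{1,t}+X_{2,t}+Z_t,
\]
where the $Z_t$ are i.i.d.\ standard Gaussian. The messages $M_i$ are uniform on $\{1,\dots,\lfloor e^{nR_i}\rfloor\}$, for $i\in\{1,2\}$, and are independent of each other and of the noise. We write $M=(M_1,M_2)$.

The feedback model is that of~\cite{SS,BA}. After time $t$, both transmitters receive $F_t=\psi_t(Y^t)\in\mathcal F_t$. The maps $\psi_t$ and the finite alphabets $\mathcal F_t$ are arbitrary, subject to
\[
|\mathcal F_1|\cdots|\mathcal F_n|\le e^{nR_\fb}.
\]
The inputs $X_{i,t}=\varphi_{i,t}(M_i,F^{t-1})$ satisfy $\frac1n\sum_t\E X_{i,t}^2\le P_i$, where $P_1,P_2>0$. The receiver computes $(\hat M_1,\hat M_2)$ from $Y^n$. A pair $(R_1,R_2)$ is \emph{achievable} if the average error probability can be made to vanish as $n\to\infty$. We write $\mathcal C(R_\fb)$ for the closure of the set of achievable pairs and $C_{\rm sum}(R_\fb)$ for its largest sum-rate. The value $R_\fb=\infty$ stands for perfect feedback, $F_t=Y_t$.

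For $\rho\in[0,1]$, let
\[
v_i=v_i(\rho)\triangleq P_i(1-\rho^2),\qquad P_\rho\triangleq P_1+P_2+2\rho\sqrt{P_1P_2}.
\]
Ozarow's theorem~\cite{Oz} states that $\mathcal C(\infty)$ is the set of nonnegative pairs that satisfy, for some $\rho\in[0,1]$,
\begin{equation}\label{eq:oz}
R_1\le C(v_1),\qquad R_2\le C(v_2),\qquad R_1+R_2\le C(P_\rho).
\end{equation}
Fixing $\rho=0$ gives the nofeedback region $\mathcal C(0)$. The function
\begin{equation}\label{eq:balance}
(1+v_1)(1+v_2)-1-P_\rho
\end{equation}
is positive at $\rho=0$, is negative at $\rho=1$, and has a negative derivative in $\rho$. It thus has a unique zero $\rho^*\in(0,1)$, which depends smoothly on $(P_1,P_2)$.

Consider a pair in $\mathcal C(\infty)\setminus\mathcal C(0)$. Both rates are positive, and their sum equals $C(P_\rho)$ for a unique $\rho>0$. The pair satisfies~\eqref{eq:oz} with a parameter at least $\rho$, so $R_i\le C(v_i(\rho))$ for both $i$, and $\rho\le\rho^*$. If both of these rate inequalities are strict, increasing $\rho$ slightly shows that the pair is an interior point. The boundary points of $\mathcal C(\infty)$ outside $\mathcal C(0)$ are therefore
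\begin{equation}\label{eq:arc}
(r_1,r_2)\triangleq\big(C(P_\rho)-C(v_2),\;C(v_2)\big),\qquad 0<\rho\le\rho^*,
\end{equation}
and their counterparts with the users exchanged. The two arcs meet at $\rho=\rho^*$, which is the sum-capacity point. All our results also hold with the users exchanged.

\section{Outer Bound and Required Feedback Rate}
Throughout, $\Lambda\triangleq1+v_1/\rho^2$.

\begin{theorem}[Outer Bound]\label{thm:outer}
Let $(R_1,R_2)$ be achievable with a finite feedback rate $R_\fb$, and let $R_1+R_2>C(P_1+P_2)$. Define $\rho\in(0,\rho^*]$ and $d\in[0,1]$ by
\begin{equation}\label{eq:d}
R_1+R_2=C(P_\rho),\qquad R_2=C\big((1-d)v_2\big).
\end{equation}
Then, for every real $K\ge2$ and every integer $J\ge1$ with $d\le K^{-J}$,
\begin{equation}\label{eq:outer}
R_\fb\ge J\big(R_1-C(\Lambda/K)\big)-2.
\end{equation}
\end{theorem}

On the arc~\eqref{eq:arc} we have $d=0$, so $J$ can be arbitrarily large. To quantify this, let $R_\fb^\star(\rho,\delta)$ be the infimum of the feedback rates at which $(r_1-\delta,r_2-\delta)$ is achievable, and define
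\begin{equation}\label{eq:p}
\plo\triangleq\max_{K\ge2}\frac{2r_1-\log(1+\Lambda/K)}{\log K},\qquad
\pup\triangleq\frac{r_1}{C(v_1)}.
\end{equation}
The expression being maximized is positive for large $K$ and tends to zero. So the maximum exists and $\plo>0$. By the sign of~\eqref{eq:balance}, $\pup\le1$, with equality only at $\rho=\rho^*$.

\begin{theorem}[Required Feedback Rate]\label{thm:main}
For all $P_1,P_2>0$ and $0<\rho\le\rho^*$, there are constants $c,\delta_0>0$, depending on $(P_1,P_2,\rho)$, such that for $0<\delta\le\delta_0$,
\begin{equation}\label{eq:main}
\frac{\plo}{2}\log\frac1\delta-c\;\le\;R_\fb^\star(\rho,\delta)\;\le\;\frac{\pup}{2}\log\frac1\delta+c.
\end{equation}
\end{theorem}

Theorem~\ref{thm:outer} and the lower bound in~\eqref{eq:main} are proved in Section~\ref{sec:converse}. The upper bound is proved in Section~\ref{sec:scheme}.

\begin{corollary}\label{cor}
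Let $P_1,P_2>0$.
\begin{enumerate}
\item If $R_\fb<\infty$, a boundary point of $\mathcal C(\infty)$ belongs to $\mathcal C(R_\fb)$ if and only if it belongs to $\mathcal C(0)$.
\item Let $\plo^*$ be the value of $\plo$ at $\rho^*$. There are $c',c''>0$, depending only on the powers, such that for all finite $R_\fb\ge0$,
\[
c'e^{-2R_\fb/\plo^*}\le C_{\rm sum}(\infty)-C_{\rm sum}(R_\fb)\le c''e^{-2R_\fb}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
If $(r_1,r_2)\in\mathcal C(R_\fb)$, then $R_\fb^\star(\rho,\delta)\le R_\fb$ for all small $\delta$. This contradicts~\eqref{eq:main} and proves 1).

For 2), take an achievable pair whose sum-rate is within a small $\delta$ of $C_{\rm sum}(\infty)$. Its parameter in~\eqref{eq:d} is $\rho=\rho^*-O(\delta)$. Hence $R_i\le C(v_i(\rho))=r_i(\rho^*)+O(\delta)$ for both $i$. Since the sum is within $\delta$ of $r_1(\rho^*)+r_2(\rho^*)$, also $R_i\ge r_i(\rho^*)-O(\delta)$. Both inequalities now follow from~\eqref{eq:main} at $\rho^*$ when $R_\fb$ is large. They extend to all $R_\fb$, with adjusted constants, because the loss is bounded and nonincreasing in $R_\fb$.
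\end{proof}

\begin{remark}
Rounding every output to precision $\sqrt\delta$ costs $\frac12\log(1/\delta)+O(1)$ nats per channel use. For $\rho<\rho^*$, Theorem~\ref{thm:main} shows that a strictly smaller multiple of $\log(1/\delta)$ suffices. Section~\ref{sec:example} shows that the saving can be an arbitrarily large factor.
\end{remark}

\begin{remark}
The lower bounds also cover separate feedback links to the two transmitters, with $R_\fb$ equal to the sum of their rates. Indeed, both feedback signals can be given to both transmitters.
\end{remark}

\section{Proof of the Outer Bound}\label{sec:converse}
Near the boundary, the input of Transmitter~1 must nearly equal a multiple of its own estimate of the other input. This estimate can be computed without $M_1$. An observer who knows $M_2$, the feedback, and the noise up to a small error can therefore predict the outputs with a comparably small error. Yet the feedback reveals $M_1$ to this observer. It must do so by describing the outputs at that fine resolution, and the same argument applies at every resolution down to $d$.

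Fix a sequence of codes as in Theorem~\ref{thm:outer}. Below, $o(1)$ refers to $n\to\infty$ with all other parameters fixed. For a random sequence $A^n$, write $\|A\|^2\triangleq\frac1n\sum_t\E A_t^2$.

The transmitters never use $F_n$, so we replace it by $\hat M_1$. Each $F_t$ is still a function of $Y^t$. By Fano's inequality,
\begin{equation}\label{eq:fano}
H(M_1|F^n)=o(n),\qquad H(F^n|M)\le nR_\fb+o(n).
\end{equation}
Let $N^n$ be i.i.d.\ standard Gaussian and independent of $(M,Z^n)$. For $s>0$, define
\[
Z^{(s)}_t\triangleq Z_t+\sqrt s\,N_t,\qquad
\Gamma(s)\triangleq\frac1nH\big(F^n\,\big|\,M,Z_1^{(s)},\dots,Z_n^{(s)}\big).
\]
By~\eqref{eq:fano},
\begin{equation}\label{eq:range}
0\le\Gamma(s)\le R_\fb+o(1).
\end{equation}

\begin{lemma}\label{lem:predict}
Let $s>0$ and $\Omega\triangleq(M_2,Z_1^{(s)},\dots,Z_n^{(s)})$. There are random variables $\tilde Y_t$, each a function of $(\Omega,F^{t-1})$, such that
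\[
\|Y-\tilde Y\|^2\le\Lambda(s+d)+o(1).
\]
\end{lemma}

\begin{proof}
Fano's inequality and the Gaussian maximum-entropy bound give
\[
C(P_\rho)-o(1)\le\tfrac1nI(M;Y^n)\le C\big(\|X_1+X_2\|^2\big).
\]
With the power constraints, this yields $\frac1n\sum_t\E[X_{1,t}X_{2,t}]\ge\rho\sqrt{P_1P_2}-o(1)$. For $\gamma\triangleq\rho\sqrt{P_2/P_1}$, it follows that
\begin{equation}\label{eq:regress}
\|X_2-\gamma X_1\|^2\le P_2-2\gamma\rho\sqrt{P_1P_2}+\gamma^2P_1+o(1)=v_2+o(1).
\end{equation}

Let $\epsilon=s/(1+s)$, and split the noise as $Z_t=Z_t'+Z_t''$ with $Z_t''=Z_t^{(s)}/(1+s)$. The two parts are independent Gaussians. The variance of $Z_t'$ is $\epsilon$ and that of $Z_t''$ is $1-\epsilon$. Define
\[
W_t\triangleq X_{2,t}+Z_t'',\qquad
G_t\triangleq(M_1,Z_1',\dots,Z_{t-1}',W^{t-1}),\qquad
\hat X_t\triangleq\E[X_{2,t}|G_t].
\]
Since $Y_k=X_{1,k}+Z_k'+W_k$, induction shows that $G_t$ determines $Y^{t-1}$, $F^{t-1}$ and $X_{1,t}$.

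Let $\phi_a$ denote the $\mathcal N(0,a)$ density. Given $M=(m_1,m_2)$, the density of $(Z_k',W_k)_{k<t}$ is
\[
\prod_{k<t}\phi_\epsilon(z_k')\,\phi_{1-\epsilon}\big(w_k-\varphi_{2,k}(m_2,f^{k-1})\big).
\]
Here $f^{k-1}$ is computed from $m_1$ and the earlier pairs $(z'_l,w_l)$, without reference to $m_2$. Therefore
\[
\Pr[M_2=m_2|G_t]\;\propto\;\prod_{k<t}\phi_{1-\epsilon}\big(W_k-\varphi_{2,k}(m_2,F^{k-1})\big).
\]
It follows that $\hat X_t$ is a function of $(W^{t-1},F^{t-1})$ alone.

Next, $G_{n+1}$ determines $Y^n$, and $Z_t'$ is independent of $(M_2,G_t,W_t)$. By Fano's inequality and the concavity of $C$,
\[
nR_2-o(n)\le I(M_2;G_{n+1})=\sum_tI(M_2;W_t|G_t)\le nC\Big(\frac{\|X_2-\hat X\|^2}{1-\epsilon}\Big).
\]
By~\eqref{eq:d}, this means $\|X_2-\hat X\|^2\ge(1-\epsilon)(1-d)v_2-o(1)$. Since $X_{2,t}-\hat X_t$ is orthogonal to $\hat X_t-\gamma X_{1,t}$, which is a function of $G_t$, we obtain from~\eqref{eq:regress}
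\[
\|\hat X-\gamma X_1\|^2=\|X_2-\gamma X_1\|^2-\|X_2-\hat X\|^2\le(\epsilon+d)v_2+o(1).
\]

Set $\tilde Y_t=W_t+\hat X_t/\gamma$. This is a function of $(\Omega,F^{t-1})$, because $W^t$ is. The difference
\[
Y_t-\tilde Y_t=Z_t'+(X_{1,t}-\hat X_t/\gamma)
\]
is a sum of two independent terms, and $v_2/\gamma^2=\Lambda-1$. Hence
\[
\|Y-\tilde Y\|^2\le\epsilon+(\Lambda-1)(\epsilon+d)+o(1)\le\Lambda(s+d)+o(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:scale}
For all $s,\tau>0$,
\begin{equation}\label{eq:scale}
\Gamma(\tau)-\Gamma(s)\ge R_1-C\Big(\frac{\Lambda(s+d)}{\tau}\Big)-C(\tau)-o(1).
\end{equation}
\end{lemma}

\begin{proof}
We bound $H(F^n|\Omega)$ from both sides. Since $M_1$ is independent of $\Omega$, \eqref{eq:fano} gives
\begin{equation}\label{eq:step1}
H(F^n|\Omega)=H(F^n|\Omega,M_1)+I(M_1;F^n|\Omega)\ge n\Gamma(s)+nR_1-o(n).
\end{equation}

Let $\hat Y_t=Y_t+\sqrt\tau N_t'$, where the $N_t'$ are i.i.d.\ standard Gaussian and independent of everything so far. As $F^n$ is a function of $Y^n$,
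\begin{align}
H(F^n|\Omega)&\le I(Y^n;\hat Y^n,F^n|\Omega)\nonumber\\
&\le\sum_tI(Y^n;\hat Y_t|\Omega,\hat Y^{t-1},F^{t-1})+\sum_tH(F_t|\hat Y^t,F^{t-1})\nonumber\\
&\le nC\big(\|Y-\tilde Y\|^2/\tau\big)+\sum_tH(F_t|\hat Y^t,F^{t-1}).\label{eq:step2}
\end{align}
The last step holds because $\tilde Y_t$ is a function of the conditioning variables, so the $t$-th mutual information is at most $h(\hat Y_t-\tilde Y_t)-\frac12\log(2\pi e\tau)$.

We split the remaining sum as
\begin{equation}\label{eq:split}
\sum_tH(F_t|\hat Y^t,F^{t-1})=\sum_tH(F_t|M,\hat Y^t,F^{t-1})+\sum_tI(M;F_t|\hat Y^t,F^{t-1}).
\end{equation}
Given $(M,F^{t-1})$, all inputs up to time $t$ are known. Knowing $\hat Y^t$ is then the same as knowing $Z_k+\sqrt\tau N_k'$ for $k\le t$. The variables $Z_k+\sqrt\tau N_k'$ for $k>t$ are independent of $(M,\hat Y^t,F^t)$ and can be added to the conditioning. By the chain rule, the first sum on the right of~\eqref{eq:split} equals $n\Gamma(\tau)$.

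The second sum equals
\[
I(M;\hat Y^n,F^n)-\sum_tI(M;\hat Y_t|\hat Y^{t-1},F^{t-1}).
\]
By data processing,
\[
I(M;\hat Y^n,F^n)\le I(M;Y^n)=\sum_t\big[h(Y_t|Y^{t-1})-\tfrac12\log(2\pi e)\big].
\]
Conditioning further on $(Y^{t-1},N_1',\dots,N_t')$ shows that $h(\hat Y_t|\hat Y^{t-1},F^{t-1})\ge h(Y_t|Y^{t-1})$, so
\[
I(M;\hat Y_t|\hat Y^{t-1},F^{t-1})\ge h(Y_t|Y^{t-1})-\tfrac12\log\big(2\pi e(1+\tau)\big).
\]
The second sum is thus at most $nC(\tau)$. Combining this with \eqref{eq:step1}--\eqref{eq:split} and Lemma~\ref{lem:predict} proves~\eqref{eq:scale}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outer}]
Let $s_j=K^{j-J}$ for $0\le j\le J$, so that $d/s_j\le K^{-j}$. Apply Lemma~\ref{lem:scale} with $(s,\tau)=(s_j,s_{j+1})$. Using $C(x(1+y))\le C(x)+y/2$ and $C(y)\le y/2$ for $x,y\ge0$, we get
\[
\Gamma(s_{j+1})-\Gamma(s_j)\ge R_1-C(\Lambda/K)-\tfrac12K^{-j}-\tfrac12K^{j+1-J}-o(1).
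\]
Sum over $0\le j<J$. Since $K\ge2$, each of the two geometric series contributes at most $1$. By~\eqref{eq:range}, the left side sums to at most $R_\fb+o(1)$. Letting $n\to\infty$ gives~\eqref{eq:outer}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
For small $\delta$, the pair $(r_1-\delta,r_2-\delta)$ has sum-rate above $C(P_1+P_2)$. Its parameters in Theorem~\ref{thm:outer} are $\rho-O(\delta)$, $\Lambda+O(\delta)$, and $d\le a\delta$ for some constant $a>0$. Take the maximizing $K$ in~\eqref{eq:p} and $J=\lfloor\log(1/(a\delta))/\log K\rfloor$. Then~\eqref{eq:outer} gives
\[
R_\fb\ge J\Big(\frac{\plo}{2}\log K-O(\delta)\Big)-2=\frac{\plo}{2}\log\frac1\delta-O(1).\qedhere
\]
\end{proof}

\section{Coding Scheme}\label{sec:scheme}
The scheme has two phases, each of which conveys information to the receiver at the rates $(r_1,r_2)$. In the first phase, rounded outputs are fed back, and Transmitter~2 learns $M_1$ at a rate close to $C(v_1)$. This is faster than the receiver learns it. In the second phase, the transmitters send the surplus as a common message and use no feedback. The first phase thus needs only a fraction of about $r_1/C(v_1)=\pup$ of the time.

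\begin{proposition}\label{prop:ach}
Let $\mathcal K$ be a compact set of triples $(P_1,P_2,\rho)$ with $P_1,P_2>0$ and $0<\rho\le\rho^*(P_1,P_2)$. There are $c_0,\Delta_0>0$ with the following property. For every triple in $\mathcal K$ with $\rho<\rho^*$ and every $0<\Delta\le\Delta_0$, all nonnegative pairs with $R_1<r_1$ and $R_2<r_2$ are achievable with powers $P_i+c_0\Delta^2$ and feedback rate $\pup\log(1/\Delta)+c_0$.
\end{proposition}

We first describe a scalar linear recursion with $L+1$ steps and then build a code from many copies of it. In the proof of the proposition, all $O(\cdot)$ terms are uniform over $\mathcal K$, the step index, and $L$.

\subsection{Parameters}
Let $\one=(1,1)^\tr$, $\vu=(1,0)^\tr$, and $\kappa=\rho/\sqrt{v_1v_2}$. The target input covariance and its inverse are
\[
\Sigma=\begin{pmatrix}P_1&\rho\sqrt{P_1P_2}\\ \rho\sqrt{P_1P_2}&P_2\end{pmatrix},\qquad
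\Pi=\Sigma^{-1}=\begin{pmatrix}1/v_1&-\kappa\\-\kappa&1/v_2\end{pmatrix}.
\]
Define
\[
\beta=\sqrt{1+v_2},\qquad\alpha=\frac{1/\kappa-1}{\beta},\qquad\lambda=\frac{\alpha^2-1}{v_1}-1,\qquad D=\operatorname{diag}(\alpha,-\beta).
\]
Direct expansion gives
\[
(1/\kappa-1)^2-(1+v_1)(1+v_2)=\frac{1-\rho^2}{\rho^2}\big[(1+v_1)(1+v_2)-1-P_\rho\big].
\]
The right side is nonnegative for $\rho\le\rho^*$, and $1/\kappa-1>-1$. Hence $\alpha\ge\sqrt{1+v_1}>1$, and $\lambda>0$ when $\rho<\rho^*$. Since $\kappa=1/(1+\alpha\beta)$, comparing entries shows that
\begin{equation}\label{eq:stat}
D\Pi D=\Pi+\one\one^\tr+\lambda\vu\vu^\tr.
\end{equation}
For the initial step, let $\vg=(g_1,g_2)^\tr$ and $\sigma_S,\sigma_\Theta$ be given by
\[
g_1=\frac1{\sqrt{\alpha^2-1}},\qquad g_2=-\frac{\kappa}{g_1},\qquad
\sigma_S^2=\frac{\alpha^2-1}{\lambda},\qquad
\sigma_\Theta^2=\frac{(\beta^2-1)(1+\alpha\beta)^2}{(\alpha+\beta)^2}.
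\]
Again by comparing entries,
\begin{equation}\label{eq:init}
\Pi=\operatorname{diag}(\sigma_S^{-2},\sigma_\Theta^{-2})+\vg\vg^\tr.
\end{equation}
All these parameters except $\sigma_S$ are continuous on all of $\mathcal K$, including at $\rho=\rho^*$.

\subsection{The linear recursion}
Take independent centered Gaussians $A_1,\dots,A_L,S_{L+1},\Theta$. Each $A_j$ has variance $(1-\alpha^{-2})\sigma_S^2$, while $S_{L+1}$ has variance $\sigma_S^2$ and $\Theta$ has variance $\sigma_\Theta^2$. Transmitter~1 holds the $A_j$ and $S_{L+1}$, and Transmitter~2 holds $\Theta$. Define
\[
S_j=A_j+S_{j+1}/\alpha\quad(j=L,\dots,1),\qquad
\vT_j=\big(S_j,\;(-\beta)^{j-1}\Theta\big)^\tr\quad(1\le j\le L+1).
\]
Every $S_j$ has variance $\sigma_S^2$, and $\vT_{j+1}=D(\vT_j-A_j\vu)$.

The scaled variable $\bar A_j=A_j/(1-\alpha^{-2})$ has variance $\alpha^2/\lambda$. Its covariance with $S_j$ is $\sigma_S^2$, so
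\begin{equation}\label{eq:layer}
\bar A_j=S_j+E_j,\qquad E_j\sim\mathcal N(0,1/\lambda),
\end{equation}
where $E_j$ is independent of $(S_j,A^{j-1},\Theta)$ and of the channel noise.

In step $0$, the transmitters send $g_1S_1$ and $g_2\Theta$. After each step $j\ge0$, the receiver feeds back $Q_j$, the multiple of $\Delta$ nearest to the output $Y_j$. In step $j\in\{1,\dots,L\}$, the inputs are
\[
\mathbf X_j=(X_{1,j},X_{2,j})^\tr=\vT_j-\check\vT_j,
\]
where $\check\vT_1=\Sigma\vg Q_0$ and
\begin{equation}\label{eq:check}
\check\vT_{j+1}=\Sigma D^{-1}\big[\Pi\check\vT_j+\one(Q_j+\one^\tr\check\vT_j)+\lambda\bar A_j\vu\big]-\alpha A_j\vu.
\end{equation}
We assume for now that Transmitter~2 is told $A_j$ after step $j$. Both transmitters can then compute $\check\vT_{j+1}$.

Let $\mathcal H_j=(Y_0,\dots,Y_{j-1},A^{j-1})$. We claim that, given $\mathcal H_j$, the vector $\vT_j$ is Gaussian with covariance $\Sigma$. Denote its conditional mean by $\hat\vT_j$. For $j=1$ the claim follows from~\eqref{eq:init}, and $\hat\vT_1=\Sigma\vg Y_0$.

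Suppose the claim holds for $j$. The two new observations in $\mathcal H_{j+1}$ are equivalent to
\[
Y_j+\one^\tr\check\vT_j=\one^\tr\vT_j+Z_j\qquad\text{and}\qquad\bar A_j=\vu^\tr\vT_j+E_j.
\]
The noises $Z_j$ and $E_j$ are independent of each other and of $(\vT_j,\mathcal H_j)$. By~\eqref{eq:stat}, $\vT_j$ given $\mathcal H_{j+1}$ is Gaussian with inverse covariance $D\Pi D$. So $\vT_{j+1}$ given $\mathcal H_{j+1}$ has covariance $\Sigma$, which proves the claim, and its mean is
\begin{equation}\label{eq:hat}
\hat\vT_{j+1}=\Sigma D^{-1}\big[\Pi\hat\vT_j+\one(Y_j+\one^\tr\check\vT_j)+\lambda\bar A_j\vu\big]-\alpha A_j\vu.
\end{equation}

Let $\vmu_j=\hat\vT_j-\check\vT_j=\E[\mathbf X_j|\mathcal H_j]$. Subtracting~\eqref{eq:check} from~\eqref{eq:hat} gives
\[
\Pi\vmu_{j+1}=D^{-1}\big[\Pi\vmu_j+\one(Y_j-Q_j)\big],\qquad\Pi\vmu_1=\vg(Y_0-Q_0).
\]
Since $\alpha,\beta>1$ and $|Y_j-Q_j|\le\Delta/2$, we have $|\vmu_j|=O(\Delta)$ surely. For $1\le j\le L$ and $\Delta\le1$, it follows that
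\begin{equation}\label{eq:cost}
\E X_{i,j}^2=P_i+O(\Delta^2),\qquad H(Q_j)\le\log(1/\Delta)+O(1).
\end{equation}
The second bound holds because $H(Q_j)\le\frac12\log\big(2\pi e(\E Q_j^2/\Delta^2+1/12)\big)$. The energy of step~$0$ and $H(Q_0)$ are finite and do not depend on $L$.

\subsection{Mutual informations}
\emph{The receiver's information about $A_j$.} Given $(\mathcal H_j,Y_j)$, the vector $\vT_j$ is Gaussian with inverse covariance $\Pi+\one\one^\tr$. So $S_j$ has conditional variance $w_{\rm R}=\vu^\tr(\Pi+\one\one^\tr)^{-1}\vu$. Taking determinants in~\eqref{eq:stat} gives $\alpha^2\beta^2=(1+P_\rho)(1+\lambda w_{\rm R})$. By~\eqref{eq:layer},
\begin{equation}\label{eq:I1}
I(A_j;\mathcal H_j,Y_j)=\frac12\log\frac{\alpha^2}{1+\lambda w_{\rm R}}=r_1.
\end{equation}

\emph{The receiver's information about $\Theta$.} Given $\mathcal H_{L+1}$, the variable $(-\beta)^L\Theta$ is Gaussian with variance $P_2$. Also $\sigma_\Theta^2\ge P_2$, since $P_2$ is the variance of $\Theta$ given $Y_0$. Hence
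\begin{equation}\label{eq:I2}
I(\Theta;\mathcal H_{L+1})=\frac12\log\frac{\beta^{2L}\sigma_\Theta^2}{P_2}\ge Lr_2.
\end{equation}

\emph{Transmitter~2's information about $A_j$.} Given $(\mathcal H_j,Y_j,\Theta)$, the input $X_{1,j}$ has variance $w_{\rm T}=v_1/(1+v_1)$ and mean
\[
w_{\rm T}\big[\vu^\tr\Pi\vmu_j+Y_j-(1-\kappa)X_{2,j}\big].
\]
Transmitter~2 can compute $w_{\rm T}[Q_j-(1-\kappa)X_{2,j}]$, which differs from this mean by $O(\Delta)$. By orthogonality, it can estimate $S_j$ with mean-square error at most $w_{\rm T}+c_1\Delta^2$, for a uniform constant $c_1$. By~\eqref{eq:layer} and the maximum-entropy bound,
\begin{equation}\label{eq:I3}
I(A_j;\Theta,A^{j-1},Q_0,\dots,Q_j)\ge\ell\triangleq\frac12\log\frac{\alpha^2}{1+\lambda(w_{\rm T}+c_1\Delta^2)}.
\end{equation}
Since $\alpha^2=(1+v_1)(1+\lambda w_{\rm T})$, we have $0\le C(v_1)-\ell\le c_1\Delta^2/(2w_{\rm T})$. Moreover,
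\[
\frac1{w_{\rm R}}=\frac1{w_{\rm T}}-\frac{(1-\kappa)^2}{1+1/v_2},
\]
so $w_{\rm R}-w_{\rm T}$ is positive and bounded away from zero on $\mathcal K$. Comparing~\eqref{eq:I1} with~\eqref{eq:I3}, we can choose $\Delta_0\le1$ so that for all $\Delta\le\Delta_0$,
\begin{equation}\label{eq:ell}
\ell>r_1,\qquad r_1/\ell=\pup+O(\Delta^2).
\end{equation}

\subsection{Code construction and analysis}
Fix a small $\eta>0$ and a large $L$, and let $m\to\infty$. We omit integer roundings, which do not affect the rates. All codebooks are drawn independently, with i.i.d.\ entries distributed as the corresponding scalar variables.

\emph{Phase 1} consists of $L+1$ blocks of $m$ channel uses and runs $m$ copies of the recursion in parallel. Split $M_1$ into $L$ pairs $(k_j,k_j')$, where $k_j$ has $m(r_1-\eta)$ nats and $k_j'$ has $m(\ell-r_1)$ nats. The pair $(k_j,k_j')$ selects a length-$m$ codeword for $A_j$. A part of $M_2$ with $mL(r_2-\eta)$ nats selects a codeword for $\Theta$. The $m$ values of $S_{L+1}$ are drawn as part of the random code.

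After block $j$, the receiver feeds back the $m$ values of $Q_j$, using a fixed-length source code of rate $H(Q_j)+\eta$. For $j\ge1$, Transmitter~2 then decodes $(k_j,k_j')$, which gives it the codeword for $A_j$ needed in~\eqref{eq:check}.

\emph{Phase 2} consists of $m'=mL(\ell-r_1)/(r_1-\eta)$ channel uses without feedback. Both transmitters know $(k_1',\dots,k_L')$, which selects a codeword for $U\sim\mathcal N(0,P_1)$ from a codebook of rate $r_1-\eta$. The rest of $M_2$ selects a codeword for $V\sim\mathcal N(0,v_2)$ from a codebook of rate $r_2-\eta$. The inputs are
\[
X_1=U,\qquad X_2=\rho\sqrt{P_2/P_1}\,U+V.
\]
Their powers are $P_1$ and $P_2$, and
\begin{equation}\label{eq:I4}
I(U;Y)=r_1,\qquad I(V;Y|U)=r_2.
\end{equation}

The receiver first decodes the $U$- and $V$-codewords. Knowing every $k_j'$, it next decodes $k_1,\dots,k_L$ in this order. Finally, it decodes the $\Theta$-codeword. Each decoder, including that of Transmitter~2, looks for a unique codeword whose information density with its observations exceeds a threshold. The observations are those in \eqref{eq:I1}--\eqref{eq:I3} and~\eqref{eq:I4}.

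Consider the ideal system in which every decoding step is supplied with the correct earlier results. The actual system agrees with it up to the first failure, so it suffices to bound the failure probabilities in the ideal system. There, averaged over the random code, the $m$ coordinates of Phase~1 are i.i.d.\ copies of the scalar recursion. Every competing codeword is independent of the decoder's observations. In each decoding step, the rate of the list of candidates is strictly below the mutual information, by \eqref{eq:I1}--\eqref{eq:I3} and~\eqref{eq:I4}. By the law of large numbers and Shannon's random-coding bound, each of the finitely many decoding steps fails with vanishing probability. The same holds for the source codes.

The blocklength is $n=m(L+1)+m'$, and the rates are $(1-m/n)(r_i-\eta)$. They approach $(r_1,r_2)$ as $L\to\infty$ and $\eta\to0$. In this limit, block~$0$ contributes nothing to the average power or the feedback rate, and Phase~1 occupies the fraction $r_1/\ell$ of the time. By \eqref{eq:cost} and~\eqref{eq:ell}, for a large enough uniform $c_0$, large $L$ and small $\eta$, the feedback rate is below $\pup\log(1/\Delta)+c_0$. Likewise, the expected powers in the ideal system are strictly below $P_i+c_0\Delta^2$.

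To control the power after a decoding error, each transmitter falls silent if its next input would take its energy above $n(P_i+c_0\Delta^2)$. In the ideal system this happens with vanishing probability, by the law of large numbers. The power constraints now hold surely for every realization of the code. Selecting a realization with small error probability proves Proposition~\ref{prop:ach}.\hfill$\square$

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $\mathcal K$ be a compact neighborhood of $(P_1,P_2,\rho)$ within the set of triples allowed in Proposition~\ref{prop:ach}. For small $\Delta$, apply the proposition to
\[
P_i'=P_i-c_0\Delta^2,\qquad\rho'=\min\{\rho,\rho^*(P_1',P_2')\}-\Delta^2.
\]
The resulting code meets the power constraints $P_1$ and $P_2$. Since $\rho^*$ is smooth in the powers, $\rho'=\rho-O(\Delta^2)$. So $r_1$, $r_2$ and $\pup$ change by $O(\Delta^2)$. Taking $\Delta^2$ to be a small enough constant multiple of $\delta$ achieves $(r_1-\delta,r_2-\delta)$ with feedback rate $\frac{\pup}{2}\log(1/\delta)+O(1)$.
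\end{proof}

\section{Example: the Symmetric Gaussian MAC}\label{sec:example}
Let $P_1=P_2=P$. At high power, the two coefficients in Theorem~\ref{thm:main} agree asymptotically.

\begin{proposition}\label{prop:snr}
Fix $\rho_0\in(0,1)$. As $P\to\infty$, uniformly over $\rho_0\le\rho\le\rho^*$,
\[
1-O\Big(\frac{\log\log P}{\log P}\Big)\le\frac{\plo}{\pup}\le1.
\]
At the sum-capacity point, $\pup=1$ and $\plo=1-O(P^{-1/2})$.
\end{proposition}

\begin{proof}
The inequality $\plo\le\pup$ follows from Theorem~\ref{thm:main}. Let $x=1+v_1(\rho^*)$. Then $x^2=1+2P(1+\rho^*)$, so $\sqrt{2P}\le x\le\sqrt{1+4P}$. For $\rho_0\le\rho\le\rho^*$,
\[
r_1\ge C\Big(\frac P{1+P}\Big),\qquad x\le1+v_1\le\Lambda\le\frac{1+v_1}{\rho_0^2}.
\]
Choosing $K=\Lambda\log\Lambda$ in~\eqref{eq:p} gives
\[
\frac{\plo}{\pup}\ge\Big(1-\frac1{2r_1\log\Lambda}\Big)\frac{\log(1+v_1)}{\log\Lambda+\log\log\Lambda}=1-O\Big(\frac{\log\log P}{\log P}\Big).
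\]
At $\rho=\rho^*$, we have $e^{2r_1}=x$, $\Lambda\le x/\rho^2$, and $1-\rho^2=(x-1)/P=O(P^{-1/2})$. Choosing $K=2$ gives
\[
\plo\ge1-\log_2\Big(\frac2x+\frac1{\rho^2}\Big)=1-O(P^{-1/2}).\qedhere
\]
\end{proof}

For fixed $\rho\in(0,1)$ we have $e^{2r_1}\to2/(1-\rho)$ as $P\to\infty$, so both coefficients are asymptotic to
\[
\frac{\log\big(2/(1-\rho)\big)}{\log P}.
\]
At such a point, a vanishing fraction of the outputs needs to be fed back. At the sum-capacity point, in contrast, the coefficient tends to that of rounding every output.

Table~\ref{tab} lists some values. The first row has the signal-to-noise ratio used in~\cite{BA}. Determining the exact coefficient at fixed powers remains open.

\begin{table}[h]
\caption{Coefficients in Theorem~\ref{thm:main} for $P_1=P_2=P$ ($\plo$ rounded down, $\pup$ rounded up)}\label{tab}
\centering
\begin{tabular}{cccc}
\hline
$P$&$\rho$&$\plo$&$\pup$\\\hline
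$5$&$\rho^*\approx0.611$&$0.345$&$1$\\
$100$&$\rho^*\approx0.903$&$0.766$&$1$\\
$10^4$&$\rho^*\approx0.990$&$0.972$&$1$\\
$100$&$0.5$&$0.163$&$0.318$\\
$10^4$&$0.5$&$0.102$&$0.156$\\\hline
\end{tabular}
\end{table}

\end{document}
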